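# Sharp Thresholds for Selecting Time-Invariant Growth Determinants in Long Panels with Omitted Variables and Interactive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many proposed determinants of growth are fixed country characteristics. They can outnumber the countries, and no list of them is complete. We show that parameter heterogeneity makes it possible to select among them, and we determine how long the list may be. The model is a varying coefficient panel with $N$ countries, $T$ periods and $p$ time-invariant candidates, of which $s$ matter. It also contains $q$ omitted determinants and $r$ factors, all of which may be correlated with the candidates. We assume that the determinants are measured exactly, that the other candidates have bounded conditional densities, and that the development index is mixing and not collinear across countries. For fixed $(s,q,r)$, any $N>s+q+r$ and $T\to\infty$, the local minimax threshold for exact selection is, to first order,
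$$\log p=\tfrac12\,\chi\,(N-s-q-\bar a)\log T .$$
Here $\chi\in(0,1]$ measures the linear independence of the coefficient functions, and $\bar a\le r$ is the total factor strength. One procedure attains the threshold without knowing $s,q,r$ or $\chi$. For $N\ge\sqrt T$, it also attains the threshold with infinitely many omitted determinants. For linearly independent coefficient functions and candidate noise that is independent across countries, we give a finite sample bound for a least squares rule that allows dummy variables and $s$ proportional to $N$.

## 1 Introduction

Cross-country growth regressions are meant to tell us which proposed determinants of growth actually matter. Sala-i-Martin (1997) was optimistic that the data can do so, while Ciccone and Jarociński (2010) found the answers fragile. Feng, Gao and Peng (2019) argue that variable selection should be treated jointly with parameter heterogeneity and cross-sectional dependence. They let the coefficients vary with a development index, add a factor structure, and select variables by a group LASSO.

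Two parts of the selection problem remain outside that framework. The first is that candidates can outnumber countries (Durlauf, Johnson and Temple, 2005). Extra periods supply no new values of latitude, tropical area or colonial origin, all of which Feng, Gao and Peng select. With more than $N$ such regressors, the design is singular for every $T$, and their Assumption 2.2 fails. Later work allows very many regressors (Vogt, Walsh and Linton, 2022; Gao, Liu, Peng and Yan, 2025; Ruecker, Vogt and Linton, 2026) or weak factors (Armstrong, Weidner and Zeleneev, 2022). It relies on variation in the regressors that survives removal of the factor structure. A time-invariant regressor has none once country effects are included.

The second is that growth theories are open-ended (Brock and Durlauf, 2001). Any list omits some determinants, and a listed variable may merely proxy for one of them. Such a proxy improves the fit, so a method based on fit has no reason to discard it.

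The goal of this study is to determine when both difficulties can be overcome. With varying coefficients, each country has its own growth curve. If the coefficient functions have different shapes, a true determinant can be read off these curves, even when other determinants are omitted. A proxy cannot, because its own noise never enters the curves. We therefore predict the candidates from the growth data and select those that are predicted too well to be proxies.

Our assumptions are exact measurement of the determinants, bounded conditional densities for the other candidates, and a mixing index that is not collinear across countries. Under them we obtain the following results.

1. For fixed $(s,q,r)$ and $T\to\infty$, we prove the threshold in the abstract, with matching upper and lower bounds. The number of countries may be fixed or may grow at any rate. Each determinant, each omitted variable and each strong factor costs exactly one country.
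2. For $N\ge\sqrt T$, we find the threshold when infinitely many determinants are omitted.
3. Given a bound on the densities, the probability of any false selection is controlled in finite samples, with no condition on the factors, the errors or the omitted variables.

The optimal procedure searches over subsets of candidates. For linearly independent coefficient functions, we also analyse a rule that needs one regression per candidate.

The closest threshold result is that of Jin and Rao (2013) on support recovery from multiple measurement vectors. They obtain a minimum over subsets of normalized log determinants, and the form of our thresholds comes from theirs. Their design is i.i.d. Gaussian, $s$ is known, $N\to\infty$, and there are neither omitted variables nor factors. Their constant is exact at a fixed noise level, whereas ours is exact to first order in $\log T$.

Several other ideas have precedents. Testing whether a candidate lies in an estimated signal space is the principle of the MUSIC algorithm (Schmidt, 1986; Davies and Eldar, 2012), and Bai and Ng (2006) apply it to observed factors. Multiple outcomes identify effects outside the span of hidden confounders in Bing, Ning and Xu (2022) and Zheng, Wu, D'Amour and Franks (2022). Unknown coefficients cost dimensions in the channel capacity of Zheng and Tse (2002).

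The main new difficulty is the factor structure. With fixed $N$, the factors cannot be estimated consistently, and unit-specific slopes are identified only under further restrictions (Kaddoura, 2026). Under our assumptions, individual growth curves need not be identified. We introduce a determinant score that does not require them to be, and that loses only what the lower bound shows must be lost.

Section 2 presents the model. Section 3 gives the procedure and the theorems, and Section 4 concludes. Appendix A states the preliminary lemmas and proves the theorems. Appendix B proves the lemmas.

## 2 A Varying Coefficient Growth Model with Omitted Determinants and Factor Structure

We observe growth $y_{it}$, a development index $z_{it}\in[0,1]$, and candidates $x_{ij}\in[0,1]$, for $i\le N$, $t\le T$ and $j\le p$. We may also observe a vector $w_{it}$ of controls, of fixed dimension and with entries in $[-1,1]$. The model is
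$$
y_{it}=\alpha_i+g_i(z_{it})+w_{it}'\delta_i(z_{it})+\sum_{\ell=1}^r\gamma_{i\ell}f_{t\ell}+\varepsilon_{it},
\qquad
g_i=\sum_{j\in S}x_{ij}\beta_j+\sum_{k=1}^q u_{ik}\theta_k. \tag{2.1}
$$
The set $S$ of determinants has $s\ge1$ elements. The $u_{ik}$ are unobserved, and $0\le q\le\infty$. A curve common to all countries can be included as one of the $\theta_k$. The aim is to recover $S$.

Constant parts of $\beta_j$ and $\theta_k$ are absorbed by $\alpha_i$, so we normalize these functions to integrate to zero. In particular, $S$ contains only variables whose effect changes with development.

Let $h_k(z)=\sqrt2\cos(\pi kz)$ for $k\geq1$. We identify a function $g=\sum_kc_kh_k$ with its coefficient sequence, and write $g'b=\sum_kc_kb_k$ and $\|g\|_H^2=\sum_kk^2c_k^2$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$ norm, and $\|\cdot\|_{\rm sp}$ the spectral norm. We put $x_j=(x_{1j},\dots,x_{Nj})'$ and $X_A=(x_j)_{j\in A}$, with $i$th row $x_{iA}'$.

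### 2.1 Parameter Heterogeneity

Suppose first that $q<\infty$ and that the $\theta_k$ are linearly independent. Define
$$
{\rm rk}(A)=\dim{\rm span}\{\beta_j\ (j\in A),\ \theta_1,\dots,\theta_q\}-q,
\qquad
\chi=\min_{\emptyset\ne A\subseteq S}\frac{{\rm rk}(A)}{|A|}. \tag{2.2}
$$
We have $\chi=1$ when all the coefficient functions are linearly independent. We have $\chi=1/s$ when the $\beta_j$ are nonzero multiples of one function outside the span of the $\theta_k$. If $\chi=0$, the effect of some determinant can be absorbed into the omitted variables.

For general $q$, define the $s\times s$ matrix $\mathcal I$ by
$$
v'\mathcal Iv=\min_{c\in\ell^2}\Big\{T\Big\|\sum_{j\in S}v_j\beta_j-\sum_kc_k\theta_k\Big\|^2+\|c\|^2\Big\}. \tag{2.3}
$$
With $\mathcal I_A$ denoting a principal submatrix, put
$$
\mathcal J_T=\min_{\emptyset\ne A\subseteq S}|A|^{-1}\log\det(I+\mathcal I_A).
$$

### 2.2 Cross-Sectional Dependence

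We measure factor strength by exponents $1\ge a_1\ge\dots\ge a_r\ge0$ such that $\sum_tEf_{t\ell}^2=O(T^{a_\ell})$, and we let $\bar a=\sum_\ell a_\ell$. The choice $a_\ell=1$ covers the strong factors of Bai (2009) and all weaker ones. Factors and loadings may depend on the other variables in any way.

## 3 Selection

Let $T\ge3$. Except in Section 3.3, set
$$
n=\lceil\sqrt{\log T}\rceil,\qquad m=\lceil\sqrt T/\log T\rceil,
$$
and write $h=(h_1,\dots,h_m)'$. Partition the countries in advance into blocks with sizes in $[n,2n)$. If $N<n$, use a single block.

**Step 1: block regressions.** For a block $\mathcal B$, let $H_t$ stack $h(z_{kt})$, $w_{kt}$ and $w_{kt}\otimes h(z_{kt})$ over all $k\in\mathcal B$. Let $\widehat\Sigma_{\mathcal B}$ be its sample covariance matrix over $t$, with divisor $T$. For each $i\in\mathcal B$, regress $y_{it}$ on a constant and $H_t$. Denote by $\widehat c_{ik}\in\mathbb R^m$ the coefficient on $h(z_{kt})$. If the smallest eigenvalue $\eta_{\min}(\widehat\Sigma_{\mathcal B})$ is below $1/T$, set these coefficients to zero. For $b\in\mathbb R^m$, put
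$$
\widehat\Pi_{\mathcal B}(b)=(\widehat c_{ik}'b)_{i,k\in\mathcal B}.
$$
This is the reduced form matrix of Chamberlain (1982), with countries in place of periods. Up to noise, it equals ${\rm diag}(g_i'b)$ plus a matrix of rank at most $r$.

**Step 2: scores.** For $x\in[0,1]^N$, a set $R$ of candidates and $\mu\in\mathbb R^{R}$, let
$$
M_{\mathcal B}=\widehat\Pi_{\mathcal B}(b)+{\rm diag}\{(X_R\mu-x)_i:i\in\mathcal B\}.
$$
The score of $x$ given $R$ is
$$
e(x\mid R)=(3\log T)^{-N}\int\prod_{\mathcal B}\det(M_{\mathcal B}M_{\mathcal B}'+\sigma^2I)^{-1/2}\,d\pi(b,\mu,\sigma). \tag{3.1}
$$
Under the probability measure $\pi$, all coordinates are independent, and:

- $b_k$ is standard Cauchy with probability $(k+1)^{-2}$, and zero otherwise;
- each $\mu_j$ is standard Cauchy;
- $\sigma$ is uniform on $\{2^{-k}:0\le k\le\log_2T\}$.

The score is large when $x$ can be reconstructed from the curves and $X_R$, because $M_{\mathcal B}$ can then be made close to a matrix of rank $r$.

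**Step 3: certification.** Fix $\omega>0$. Call a set $S'$ *certified* if every nonempty $A\subseteq S'$ has an ordering $j_1,\dots,j_{|A|}$ such that
$$
\prod_{k=1}^{|A|}e\big(x_{j_k}\mid S'\setminus\{j_k,\dots,j_{|A|}\}\big)\ \ge\ (p\,\omega^N)^{|A|}. \tag{3.2}
$$
The estimator $\widehat S$ is the union of all certified sets.

In the following assumptions, $K\ge3$ and $\kappa\ge1$ are constants. The $\sigma$-field $\mathcal C$ contains $X_S$, the $u_i$ and the $\delta_i$. The matrix $\widetilde Y$ contains the outcomes minus their country means.

**Assumption 1.**

1. $\sum_j\|\beta_j\|_H^2+\sum_k\|\theta_k\|_H^2\le K$ and $\|\delta_i\|^2+\|\delta_i\|_H^2\le K$. Also, $E(u_i'v)^2\le K\|v\|^2$ for every finitely supported $v$.
2. Given $\mathcal C$, the process $\{(z_{it},w_{it},\varepsilon_{it})_{i\in\mathcal B}\}_t$ of each block is strongly mixing, with coefficient at most $Ke^{-k/K}$ at lag $k$, and each $z_{it}$ has a density bounded by $K$. Given $\mathcal C$ and $(z_{kt},w_{kt})_{k\in\mathcal B}$, each $\varepsilon_{it}$ with $i\in\mathcal B$ has mean zero and fourth moment at most $K$.
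3. For each block, let $H_t^\circ=H_t-T^{-1}\sum_{t'}E[H_{t'}\mid\mathcal C]$ and $\Sigma_{\mathcal B}=T^{-1}\sum_tE[H_t^\circ H_t^{\circ\prime}\mid\mathcal C]$. Then $\eta_{\min}(\Sigma_{\mathcal B})\ge1/K$.
4. $|\gamma_{i\ell}|\le1$ and $\sum_tEf_{t\ell}^2\le KT^{a_\ell}$.

**Assumption 2.** For every set $A$ disjoint from $S$, the matrix $X_A$ has a conditional density given $(\widetilde Y,z,w,X_S)$ that is bounded by $\kappa^{N|A|}$.

Assumption 1.2 requires only contemporaneous exogeneity, so the index may depend on past growth. Without controls, Assumption 1.3 holds if, given $\mathcal C$ and a common shock, the $z_{it}$ are independent across countries with densities at least $1/K$. No eigenvalue condition is placed on the candidates.

Assumption 2 is the identifying restriction. It holds if $x_{ij}=\psi_{ij}+v_{ij}$ for $j\notin S$, where the $v_{ij}$ have densities bounded by $\kappa$ and are independent of each other and of $(\psi,\widetilde Y,z,w,X_S)$. The term $\psi_{ij}$ may be any function of the determinants, the omitted variables, the loadings and the outcomes. Noisy proxies and noisy consequences of growth are therefore both covered.

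**Theorem 3.1.** *Let Assumption 2 hold and let $\omega\ge2\kappa$. For all $N$, $p$, $s$ and $T\ge3$,*
$$
\Pr(\widehat S\not\subseteq S)\le2^{s+1}(\kappa/\omega)^N .
$$

In Sections 3.1 and 3.2 we take $\omega=\log T$. We fix $K,\kappa,s,r,a_1,\dots,a_r$ and let $T\to\infty$, with $N$ and $p\geq s$ depending on $T$. For a sequence of classes $\mathcal P_T$ of distributions, we say that $\widehat S$ *succeeds* if
$$\inf_{\mathcal P_T}\Pr(\widehat S=S)\to1.$$
We say that *selection is impossible* if $\inf_{\mathcal P_T}\Pr(\widetilde S=S)\to0$ for every sequence of possibly randomized selectors $\widetilde S$. In each class, the $s$ coefficient functions may be attached to any $s$ candidates.

### 3.1 Finitely Many Omitted Determinants

Fix $q<\infty$ and reference functions $(\beta^\circ,\theta^\circ)$ whose squared $H$-norms sum to less than $K$. Suppose that the $\theta_k^\circ$ are linearly independent and that their index $\chi$ in (2.2) is positive. Let $\mathcal P_T(\epsilon)$ contain all distributions satisfying (2.1) and Assumptions 1 and 2 in which every $\beta_j$ and $\theta_k$ is within $H$-distance $\epsilon$ of its reference.

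**Theorem 3.2.** *There is $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$, all $\eta\in(0,1)$ and every sequence $N>s+q+r$, bounded or not. Put $d=N-s-q-\bar a$.*

1. *If $\log p\le(1-\eta)\frac{\chi d}{2}\log T$, then $\widehat S$ succeeds on $\mathcal P_T(\epsilon)$.*
2. *If $\log p\ge(1+\eta)\frac{\chi d}{2}\log T$, then selection is impossible on $\mathcal P_T(\epsilon)$.*

*If $\chi=1$, part 1 remains true when only singletons are considered in Step 3.*

For fixed $N$, the required length of the panel is thus
$$T=p^{2/(\chi d)+o(1)}.$$
Heterogeneity enters through $\chi$, and omitted variables and cross-sectional dependence enter through $d$. Passing from proportional to linearly independent coefficient functions divides the exponent by $s$. For example, $N=89$, $s=31$, $q=0$ and six strong factors give the exponents $31/26$ and $1/26$ in these two cases.

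### 3.2 Infinitely Many Omitted Determinants

Now allow $q\le\infty$. Let $(\beta,\theta)$ satisfy Assumption 1.1; these functions may change with $T$. Let $\mathcal P_T(\beta,\theta)$ contain all distributions satisfying (2.1) and Assumptions 1 and 2 with these functions.

**Theorem 3.3.** *Let $N\ge\sqrt T$ and $\eta>0$.*

1. *If $\log p\le\frac N2\mathcal J_T-\eta N\log T$, then $\widehat S$ succeeds on $\mathcal P_T(\beta,\theta)$.*
2. *If $\log p\ge\frac N2\mathcal J_T+\eta N\log T$, then selection is impossible on $\mathcal P_T(\beta,\theta)$.*

The procedure does not use $(\beta,\theta)$, while part 2 also applies to selectors that know them.

As an example, take $s=1$, $\nu>3/2$, $\theta_k=k^{-\nu}h_k$ and $\beta=\sum_k\pm k^{-\nu}h_k$, with $K$ large enough. Each country may then have its own unobserved curve, of the same size and smoothness as the effect of the determinant. Nevertheless,
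$$\mathcal I=\sum_k\frac1{1+k^{2\nu}/T}\asymp T^{1/(2\nu)},$$
so the threshold is $\log p=N\log T/(4\nu)$. Selection therefore does not require the omitted heterogeneity to have finite rank.

### 3.3 Many Determinants

We finally let $s,q,r$ be arbitrary and allow discrete candidates. Run Step 1 with any $n\le N$ and $m<N$. Let $\widehat C$ be the $N\times m$ matrix with rows $\widehat c_{ii}'$, and let $\widehat P$ be the projection on its column space. Define
$$
\widehat S_{\rm LS}=\Big\{j:\|(I-\widehat P)x_j\|\le\tfrac12\rho\sqrt{N-m}\Big\},
$$
where $\rho$ is the constant in the next assumption, which replaces Assumption 2.

**Assumption 3.** For each $j\notin S$, given some $\sigma$-field containing $(\widetilde Y,z,w)$, the variables $x_{1j},\dots,x_{Nj}$ are independent with variances at least $\rho^2$.

Let $\Delta_{it}$ be the error from truncating $g_i(z_{it})+w_{it}'\delta_i(z_{it})$ after $h_m$, and put $\bar\Delta^2=\max_{i,t}E\Delta_{it}^2$.

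**Theorem 3.4.** *Let (2.1) and Assumptions 1.2, 1.4 and 3 hold, with $\rho^2(N-m)\ge256$. Suppose that for each $j\in S$ there is $b_j\in\mathbb R^m$ with $\|b_j\|\le\bar b$, with $\beta_l'b_j=1\{l=j\}$ for all $l\in S$, and with $\theta_k'b_j=0$ for all $k$. Then, for every $\lambda\ge1/T$,*
$$
\begin{aligned}
&\Pr\Big(\widehat S_{\rm LS}\ne S,\ \min_{\mathcal B}\eta_{\min}(\widehat\Sigma_{\mathcal B})\ge\lambda\Big)\\
&\qquad\le4p\,e^{-\rho^2(N-m)/64}
+\frac{C\bar b}{\rho}\sqrt{\frac N{N-m}}
\left(\frac r{\sqrt{\lambda n}}+\frac{\bar\Delta}{\sqrt\lambda}+\frac1\lambda\sqrt{\frac{nm}T}\right),
\end{aligned}
$$
*where $C$ depends only on $K$ and the dimension of $w_{it}$.*

The eigenvalue event can be checked in the data. For fixed $\bar b,\rho,\lambda$, the bound tends to zero with $s+q=m=\lfloor0.9N\rfloor$ and $\log p\le\rho^2N/700$, provided that $r^2/n$, $\bar\Delta$ and $nN/T$ tend to zero. We do not claim that this rule attains the sharp threshold.

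## 4 Conclusion

When the effects of country characteristics vary with development in different ways, a long panel can separate the true determinants from a list much longer than the number of countries. This remains possible under omitted determinants and endogenous common shocks, and Theorems 3.2 and 3.3 give the first-order cost of each.

The results have limits. A characteristic with a constant effect is absorbed by the country effect. A determinant measured with non-vanishing error is, in this model, an omitted variable together with a proxy. The thresholds are asymptotic in $T$, and we have not studied performance at the panel lengths now available. For $\chi<1$, we do not know whether the search over subsets can be avoided.

## References

Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Communications in Mathematical Physics* 157.

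Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

Bai, J. and Ng, S. (2006). Evaluating latent and observed factors in macroeconomics and finance. *Journal of Econometrics* 131.

Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. *Annals of Statistics* 50.

Brock, W. A. and Durlauf, S. N. (2001). Growth empirics and reality. *World Bank Economic Review* 15.

Chamberlain, G. (1982). Multivariate regression models for panel data. *Journal of Econometrics* 18.

Ciccone, A. and Jarociński, M. (2010). Determinants of economic growth: will data tell? *American Economic Journal: Macroeconomics* 2.

Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Transactions on Information Theory* 58.

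Durlauf, S. N., Johnson, P. A. and Temple, J. (2005). Growth econometrics. *Handbook of Economic Growth* 1A.

Feng, G., Gao, J. and Peng, B. (2019). An integrated panel data approach to modelling economic growth. arXiv:1903.07948.

Gao, J., Liu, F., Peng, B. and Yan, Y. (2025). Robust estimation and inference for high-dimensional panel data models. arXiv:2405.07420.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Jin, Y. and Rao, B. D. (2013). Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Transactions on Information Theory* 59.

Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Ruecker, M., Vogt, M. and Linton, O. (2026). High-dimensional panel data models with interactive fixed effects: beyond the linear case. arXiv:2608.02055.

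Sala-i-Martin, X. (1997). I just ran two million regressions. *American Economic Review* 87.

Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Transactions on Antennas and Propagation* 34.

Vogt, M., Walsh, C. and Linton, O. (2022). CCE estimation of high-dimensional panel data models with interactive fixed effects. arXiv:2206.12152.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

Zheng, L. and Tse, D. N. C. (2002). Communication on the Grassmann manifold. *IEEE Transactions on Information Theory* 48.

## Appendix A: Preliminary Lemmas and Proofs of the Theorems

Constants $c,C$ never depend on $N$, $T$, $p$ or the distribution within the class considered. All $O_P$ bounds are uniform in the same sense. In asymptotic statements, $T$ is sufficiently large.

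Within a block, we drop the subscript on $\Sigma$ and $\widehat\Sigma$. Let $D\le Cnm$ be the dimension of $H_t$, and let $\widetilde H$ be the $T\times D$ matrix of demeaned regressors. Put $\widehat e_i=\widetilde H'\varepsilon_i/T$, and let $F=(F_1,\dots,F_r)$ be the $T\times r$ factor matrix.

Let $v_k(b)\in\mathbb R^D$ equal $b$ in the positions of $h(z_{kt})$ and zero elsewhere. These vectors are orthogonal, so $V(b)=(v_k(b))_{k\in\mathcal B}$ has spectral norm $\|b\|$.

When $\eta_{\min}(\widehat\Sigma)\ge1/T$, put $W=\widetilde H\widehat\Sigma^{-1}/T$. Then $\|W\|_{\rm sp}^2=1/(T\eta_{\min}(\widehat\Sigma))$ and $\widehat\Pi_{\mathcal B}(b)=\widetilde Y_{\mathcal B}WV(b)$. By (2.1),
$$
\widehat c_{ik}'b=1\{i=k\}\,g_i'b+\gamma_i'F'Wv_k(b)+(\Delta_i+\varepsilon_i)'Wv_k(b). \tag{A.1}
$$

**Lemma A.1.** *Let $Q$ be any real $k\times k$ matrix, $M=Q-{\rm diag}(x)$ and $\sigma>0$. Then*
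$$
\int_{[0,1]^k}\det(MM'+\sigma^2I)^{-1/2}dx\le\{2\log(1+1/\sigma)\}^k .
$$

**Lemma A.2.**

1. *Under Assumption 1.2, $E\|\widehat e_i\|^2\le CD/T$ for any $n$ and $m$, with $C$ depending only on $K$.*
2. *Under Assumption 1, with the default $n$ and $m$, the event $\mathcal G_{\mathcal B}=\{\|\widehat\Sigma-\Sigma\|\le1/(2K)\}$ satisfies $\Pr(\mathcal G_{\mathcal B}^c)\le C/\sqrt{\log T}$. Moreover, for nonrandom $v$,*
$$
E\big[|(\Delta_i+\varepsilon_i)'Wv|\,1_{\mathcal G_{\mathcal B}}\big]\le C\|v\|\log T/\sqrt T .
$$

**Lemma A.3.** *Let Assumption 1 hold, $j\in S$ and $R\subseteq S\setminus\{j\}$. Let $\tau\in[1/T,1]$, $\mu^*\in\mathbb R^R$ and $b^*\in\mathbb R^m$ be nonrandom, with $b^*$ vanishing outside a set $J$. Suppose that, for a constant $C_0$,*
$$
\|b^*\|+\|\mu^*\|\le C_0\tau\sqrt T,\qquad
\max_iE(x_{ij}-g_i'b^*-x_{iR}'\mu^*)^2\le C_0\tau^2\log^2T .
$$
*Let $\pi^*$ be the $\pi$-probability of the box*
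$$
\{(b,\mu):\ b_{J^c}=0,\ \|b-b^*\|_\infty\le\tau/(1+|J|),\ \|\mu-\mu^*\|_\infty\le\tau\}.
$$
*Then*
$$
\log e(x_j\mid R)\ge N\log(1/\tau)-\frac{\bar a}2\log T+\log\pi^*-O_P(N\sqrt{\log T}).
$$

**Lemma A.4.** *Let $L$ be uniform on $M$ values and independent of a random element $Z$. Given $(L,Z)$, let a random vector $O$ have Lebesgue density $f_L(\cdot\mid Z)$. For a region $\mathcal R(Z)$ of finite positive volume and a constant $\Lambda$, let*
$$\mathcal E=\{O\in\mathcal R(Z),\ f_L(O\mid Z)\,{\rm vol}\,\mathcal R(Z)\le\Lambda\}.$$
*Then every randomized function $\widetilde L$ of $(O,Z)$ satisfies $\Pr(\widetilde L=L)\le\Pr(\mathcal E^c)+\Lambda/M$.*

### Proof of Theorem 3.1

Since $\sigma\ge1/T$ and $2\log(1+T)\le3\log T$, Lemma A.1 gives
$$\int_{[0,1]^N}e(x\mid R)\,dx\le1.$$
The function $e(\cdot\mid R)$ depends only on $(\widetilde Y,z,w,X_R)$. After rescaling, products of scores are therefore e-values in the sense of Vovk and Wang (2021), as we now use.

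Fix $R\subseteq S$ and distinct $j_1,\dots,j_a\notin S$. Apply Assumption 2 and integrate successively over $x_{j_a},\dots,x_{j_1}$. This gives
$$
E\prod_{k=1}^ae\big(x_{j_k}\mid R\cup\{j_1,\dots,j_{k-1}\}\big)\le\kappa^{Na}.
$$

Suppose that a certified set $S'$ is not contained in $S$. Taking $A=S'\setminus S$ in (3.2) shows that one of these products, with $R=S'\cap S$, is at least $(p\omega^N)^a$. There are $2^s$ choices of $R$ and at most $p^a$ ordered tuples. Markov's inequality yields
$$
\Pr(\widehat S\not\subseteq S)\le2^s\sum_{a\ge1}(\kappa/\omega)^{Na}\le2^{s+1}(\kappa/\omega)^N. \qquad\blacksquare
$$

### Proof of Theorem 3.2

Note that $d\ge N/(s+q+r+1)$.

**(1).** By Theorem 3.1, it suffices to show that $S$ is certified with probability tending to one. All ranks below are computed at the reference functions.

Consider a nonempty $A'\subseteq S$ with ${\rm rk}(A')=|A'|$. There is a set $J$ of $|A'|+q$ basis indices on which the coefficient matrix of $(\beta^\circ_{A'},\theta^\circ)$ is invertible. There are finitely many such $A'$. Hence, for small $\epsilon_0$, the corresponding matrices for $(\beta_{A'},\theta)$ have uniformly bounded inverses. For large $T$, we also have $J\subseteq\{1,\dots,m\}$.

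For $j\in A'$, choose $b^*$ vanishing outside $J$ such that $\beta_l'b^*=1\{l=j\}$ for $l\in A'$ and $\theta_k'b^*=0$ for all $k$. Put $R=S\setminus A'$ and $\mu_l^*=-\beta_l'b^*$ for $l\in R$. Then $b^*$ and $\mu^*$ are bounded, and
$$x_{ij}=g_i'b^*+x_{iR}'\mu^*.$$

Apply Lemma A.3 with $\tau=T^{-1/2}$. Since $|J|+|R|=s+q$ and $\prod_{k\ge1}\{1-(k+1)^{-2}\}=1/2$, we have $\pi^*\ge cT^{-(s+q)/2}$. Thus
$$
\log e(x_j\mid S\setminus A')\ge\frac d2\log T-O_P(N\sqrt{\log T}). \tag{A.2}
$$

For arbitrary $j$ and $R\subseteq S$, restricting (3.1) to $b=0$, $\|\mu\|_\infty\le1$ and $\sigma=1$ gives
$$
\log e(x_j\mid R)\ge-CN\log\log T. \tag{A.3}
$$

Now take a nonempty $A\subseteq S$. Choose $A_0\subseteq A$ with $|A_0|={\rm rk}(A_0)={\rm rk}(A)$, and order $A$ with the members of $A_0$ last. Every subset of $A_0$ has full rank. So (A.2) applies to the last ${\rm rk}(A)$ terms of (3.2), and (A.3) applies to the others. The logarithm of the product is at least
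$$
|A|\frac{\chi d}2\log T-O_P(N\sqrt{\log T}).
$$
This exceeds $|A|(\log p+N\log\log T)$ with probability tending to one. Since there are finitely many $A$, part 1 follows.

If $\chi=1$, then (A.2) with $A'=S$ shows that each singleton in $S$ is certified with probability tending to one.

**(2).** We construct a prior on $\mathcal P_T(\epsilon)$ under which every selector fails.

*The prior.* Let $A$ attain the minimum in (2.2), and put $a=|A|$, $k={\rm rk}(A)=\chi a$ and $R=S\setminus A$. Fix the candidates that carry $\beta_R$. Attach $\beta_A$, in increasing order, to a uniformly random set $L$ of $a$ other candidates. The number of choices is
$$M=\binom{p-s+a}{a}\ge(p/s)^a.$$

Let all $x_{ij}$ and $z_{it}$ be uniform on $[0,1]$, the controls uniform on $[-1,1]$, and all $u_{ik}$ and $\varepsilon_{it}$ standard normal. Take all these variables independent, and set $\alpha_i=0$ and $\delta_i=0$. Then $Z=(x,z,w)$ is independent of $L$.

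Let $\varphi$ be a vector of $k$ functions from $\beta_A^\circ$ that form a basis modulo $\theta^\circ$. Write $\beta_A^\circ=P\varphi+Q\theta^\circ$. Set
$$
\theta=\theta^\circ+\Xi_U\varphi,\qquad
\beta_R=\beta_R^\circ+\Xi_R\varphi,\qquad
\beta_A=(P+\Xi_A)\varphi+Q\theta,
$$
and
$$
\gamma_{i\ell}=1\{i=\ell\},\qquad f_{t\ell}=T^{(a_\ell-1)/2}\zeta_\ell'\varphi(z_{\ell t}).
$$
The entries of $\Xi=(\Xi_R',\Xi_A',\Xi_U')'$ and of $\zeta_1,\dots,\zeta_r$ are independent and uniform on $[-c_0,c_0]$. For a small constant $c_0>0$, every value of $(L,\Xi,\zeta)$ defines a member of $\mathcal P_T(\epsilon)$.

*Reduction of the data.* Put $U=(u_{ik})$, $\widetilde U=U+X_AQ$ and $G=(X_R,X_A,\widetilde U)$. Then
$$
y_{it}=x_{iR}'\beta_R^\circ(z_{it})+\widetilde u_i'\theta^\circ(z_{it})+\psi_i'\varphi(z_{it})+\varepsilon_{it}.
$$
Here the $N\times k$ matrix $\Psi$ with rows $\psi_i'$ equals $X_AP+G\Xi$, with $T^{(a_\ell-1)/2}\zeta_\ell'$ added to row $\ell$ for each $\ell\le r$.

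Let $\widehat\Psi$ be $\Psi$ plus independent $N(0,\sigma_T^2)$ entries, where $\sigma_T^{-2}=T\sup_z\|\varphi(z)\|^2$. Let $\Phi_i$ have rows $\varphi(z_{it})'$, so that $\sigma_T^2\Phi_i\Phi_i'\preceq I$. Adding independent $N(0,I-\sigma_T^2\Phi_i\Phi_i')$ noise to $\Phi_i\widehat\psi_i$ produces a $N(\Phi_i\psi_i,I)$ vector. Hence the data can be simulated from $Z$ and $O=(\widetilde U,\widehat\Psi)$, without knowing $L$.

*The density bound.* Given $(L,Z)$, the density of $\widetilde U$ is at most one. Given also $\widetilde U$, the columns of $\widehat\Psi$ are independent. Let $G_0$ consist of rows $r+1,\dots,r+s+q$ of $G$.

Consider one column, and condition on its Gaussian noise in those rows. These $s+q$ entries are then an invertible affine function of the corresponding column of $\Xi$, so their density is at most $C/|\det G_0|$. Given that column of $\Xi$, the other entries are independent. Entry $\ell\le r$ has density at most $CT^{(1-a_\ell)/2}$, and each of the last $N-r-s-q$ entries has density at most $C\sqrt T$. Therefore
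$$
f_L(O\mid Z)\le\big(C^NT^{d/2}/|\det G_0|\big)^k .
$$

By column operations, $\det G_0$ equals the same minor of $(X_R,X_A,U)$. Its distribution is fixed and has no atom at zero. Thus $|\det G_0|\ge1/\log T$ with probability tending to one.

Since $E\|O\|^2\le CN$, the vector $O$ lies in the ball $\mathcal R$ of squared radius $N\log T$ with probability tending to one. This ball has volume at most $(C\log T)^{N(q+k)/2}$. Lemma A.4 now bounds the prior probability of correct selection by
$$
o(1)+\exp\Big\{\frac{kd}2\log T-a\log p+CN\log\log T\Big\}.
$$
Since $k=\chi a$, this tends to zero. $\blacksquare$

### Proof of Theorem 3.3

**(1).** Again it suffices to certify $S$. Fix $j\in A'\subseteq S$. Let $B$ and $\Theta$ be the operators on $\ell^2$ whose rows are the $\beta_l$, $l\in A'$, and the $\theta_k$. By (2.3),
$$\mathcal I_{A'}=B(\Theta'\Theta+T^{-1}I)^{-1}B'.$$
Let $\iota_j$ be the $j$th unit vector. The ridge regression identity and Cramer's rule give
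$$
\begin{aligned}
\tau^2&:=\min_{b\in\ell^2}\big\{\|\iota_j-Bb\|^2+\|\Theta b\|^2+\|b\|^2/T\big\}\\
&=\iota_j'(I+\mathcal I_{A'})^{-1}\iota_j
=\frac{\det(I+\mathcal I_{A'\setminus\{j\}})}{\det(I+\mathcal I_{A'})}.
\end{aligned} \tag{A.4}
$$
Since $\mathcal I\preceq KT\cdot I$, we have $\tau\in[1/T,1]$ for large $T$.

The minimizer $b^\dagger$ satisfies $\|b^\dagger\|\le\tau\sqrt T$. Let $b^*$ retain its first $m$ coordinates. By Assumption 1.1,
$$
\|B(b^\dagger-b^*)\|^2+\|\Theta(b^\dagger-b^*)\|^2\le K\|b^\dagger\|^2/m^2\le K\tau^2\log^2T .
$$

Put $R=S\setminus A'$ and $\mu_l^*=-\beta_l'b^*$ for $l\in R$. Then $\|\mu^*\|\le\sqrt K\|b^*\|$, and
$$
x_{ij}-g_i'b^*-x_{iR}'\mu^*=x_{iA'}'(\iota_j-Bb^*)-u_i'\Theta b^*
$$
has second moment at most $C\tau^2\log^2T$.

Apply Lemma A.3 with $J=\{1,\dots,m\}$. Each side of the box has $\pi$-probability at least $T^{-C}$, so
$$-\log\pi^*\le C(m+s)\log T\le C\sqrt T\le CN.$$
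Also $\bar a\log T\le CN$. Hence
$$
\log e(x_j\mid S\setminus A')\ge N\log(1/\tau)-O_P(N\sqrt{\log T}).
$$

Along any ordering of a nonempty $A\subseteq S$, the ratios in (A.4) telescope. The logarithm of the product in (3.2) is therefore at least
$$\frac N2\log\det(I+\mathcal I_A)-O_P(N\sqrt{\log T}),$$
and the first term is at least $|A|N\mathcal J_T/2$. Part 1 follows.

**(2).** Let $A$ attain $\mathcal J_T$, and put $a=|A|$ and $R=S\setminus A$. Use the distribution of $(L,x,z,w,u,\varepsilon)$ from the preceding lower bound. Keep $(\beta,\theta)$ fixed, and set the factors, $\alpha_i$ and $\delta_i$ to zero.

Let $\Phi_i$ have rows $\beta_A(z_{it})'$, and let $\Omega_i$ have entries $1\{t=t'\}+\sum_k\theta_k(z_{it})\theta_k(z_{it'})$. Subtract the known contribution of $X_R$. Given $(L,Z)$, the outcome vectors are then independent $N(\Phi_ix_{iA},\Omega_i)$.

Put $\mathcal I_i=\Phi_i'\Omega_i^{-1}\Phi_i$. After whitening and an orthogonal transformation, the outcomes consist of
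$$O_i\sim N(\mathcal I_i^{1/2}x_{iA},I_a),\qquad i\le N,$$
and independent noise. The density of $O=(O_i)_{i\le N}$ is at most one.

Since $E[O_i'(I+\mathcal I_i)^{-1}O_i]\le2a$, the ellipsoid
$$
\mathcal R(Z)=\Big\{o:\sum_io_i'(I+\mathcal I_i)^{-1}o_i\le N\log T\Big\}
$$
contains $O$ with probability tending to one. Its volume is at most $(C\log T)^{aN/2}\prod_i\det(I+\mathcal I_i)^{1/2}$.

The quadratic form of $\mathcal I_i$ is given by (2.3), with $T\|\cdot\|^2$ replaced by the sum of squares at $z_{i1},\dots,z_{iT}$. The expectation of a minimum is at most the minimum of the expectations, so $E\mathcal I_i\preceq\mathcal I_A$. Therefore
$$
\vartheta=\frac1{aN}\sum_i{\rm tr}\{(I+\mathcal I_A)^{-1}(I+\mathcal I_i)\}
$$
has mean at most one, and $\vartheta\le\log T$ with probability tending to one. By the arithmetic–geometric mean inequality,
$$\prod_i\det(I+\mathcal I_i)\le\vartheta^{aN}\det(I+\mathcal I_A)^N.$$

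Lemma A.4 bounds the prior probability of correct selection by
$$
o(1)+\exp\Big\{a\Big(\frac N2\mathcal J_T-\log p\Big)+CN\log\log T\Big\},
$$
which tends to zero. $\blacksquare$

### Proof of Theorem 3.4

We use Talagrand's inequality (Ledoux, 2001, Corollary 4.10). It states that a convex 1-Lipschitz function $\xi$ of independent $[0,1]$-valued variables satisfies $\Pr(|\xi-{\rm med}\,\xi|\ge v)\le4e^{-v^2/4}$. In particular, $E(\xi-{\rm med}\,\xi)^2\le16$.

Take $j\notin S$ and condition as in Assumption 3. Let $\xi=\|(I-\widehat P)x_j\|$. Then $E\xi^2\ge\rho^2{\rm tr}(I-\widehat P)\ge\rho^2(N-m)$, so
$${\rm med}\,\xi\ge\rho\sqrt{N-m}-4\ge\tfrac34\rho\sqrt{N-m}.$$
Hence $\Pr(j\in\widehat S_{\rm LS})\le4e^{-\rho^2(N-m)/64}$. Summing over $j$ gives the first term of the bound.

For $j\in S$ we have $x_{ij}=g_i'b_j$, and $\|(I-\widehat P)x_j\|\le\|\widehat Cb_j-x_j\|$. On the eigenvalue event, orthogonality of the $v_i(b_j)$ gives
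$$
\sum_{i\in\mathcal B}\{\gamma_{i\ell}F_\ell'Wv_i(b_j)\}^2\le\bar b^2\|F_\ell\|^2/(T\lambda).
$$
There are at most $N/n$ blocks. By (A.1), simultaneously for all $j\in S$,
$$
\|\widehat Cb_j-x_j\|\le\bar b\left\{\sqrt{\frac N{nT\lambda}}\sum_\ell\|F_\ell\|
+\Big(\frac{\sum_i\|\Delta_i\|^2}{T\lambda}\Big)^{1/2}
+\frac1\lambda\Big(\sum_i\|\widehat e_i\|^2\Big)^{1/2}\right\}.
$$
By Assumption 1.4 and Lemma A.2.1, the expression in braces has mean at most $C\sqrt N$ times the sum in parentheses in the theorem. Markov's inequality gives the second term. $\blacksquare$

## Appendix B: Proofs of the Preliminary Lemmas

### Proof of Lemma A.1

We integrate out one diagonal entry at a time, a device familiar from random operators (Aizenman and Molchanov, 1993). For $l\le k$, define
$$
P_l=\sum_{A\subseteq\{1,\dots,l\}}\sigma^{2(l-|A|)}(\det M_{AA})^2,
$$
where the empty determinant is one. Then $P_0=1$, and $P_l>0$ depends only on $x_1,\dots,x_l$. Expanding in principal minors of $MM'$ and using the Cauchy–Binet formula gives $\det(MM'+\sigma^2I)\ge P_k$.

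For $A\subseteq\{1,\dots,l-1\}$, the principal minor of $M$ on $A\cup\{l\}$ equals $c_A-x_l\det M_{AA}$, where $c_A$ does not depend on $x_l$. Thus $P_l-\sigma^2P_{l-1}$ is a nonnegative quadratic in $x_l$ with leading coefficient $P_{l-1}$. For some $x^*$ not depending on $x_l$, it follows that
$$
P_l\ge P_{l-1}\{(x_l-x^*)^2+\sigma^2\}.
$$
Finally,
$$
\int_0^1\{(x-x^*)^2+\sigma^2\}^{-1/2}dx\le2\,{\rm arsinh}\frac1{2\sigma}\le2\log(1+1/\sigma).
$$
Integrating over $x_k,\dots,x_1$ in turn proves the lemma. $\blacksquare$

### Proof of Lemma A.2

Work conditionally on $\mathcal C$. Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) bounds a covariance by $8\alpha^{1/2}$ times the product of the two $L^4$ norms, where $\alpha$ is the mixing coefficient. For functions $\xi_t$ of the period-$t$ variables of a block, with time average $\bar\xi$, this yields
$$
{\rm Var}(\bar\xi)\le\frac CT\max_t\|\xi_t\|_{L^4}^2. \tag{B.1}
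$$
Using instead the Cauchy–Schwarz inequality for lags up to $4K\log T$ yields
$$
{\rm Var}(\bar\xi)\le\frac{C\log T}{T^2}\sum_tE\xi_t^2+\frac C{T^3}\max_t\|\xi_t\|_{L^4}^2. \tag{B.2}
$$

The entries of $H_t^\circ$ are bounded by $2\sqrt2$. Their time average $\bar H^\circ$ therefore satisfies $\|\bar H^\circ\|^2\le8D$, and it has mean zero.

**(1).** We have $\widehat e_i=T^{-1}\sum_tH_t^\circ\varepsilon_{it}-\bar H^\circ\bar\varepsilon_i$. Apply (B.1) to each coordinate of the first term and to $\bar\varepsilon_i$. All of these have mean zero, which gives $E\|\widehat e_i\|^2\le CD/T$.

**(2).** Here $D\le C\sqrt{T/\log T}$. Since $\widehat\Sigma=T^{-1}\sum_tH_t^\circ H_t^{\circ\prime}-\bar H^\circ\bar H^{\circ\prime}$, (B.1) gives $E\|\widehat\Sigma-\Sigma\|\le CD/\sqrt T$. Markov's inequality bounds $\Pr(\mathcal G_{\mathcal B}^c)$ as claimed. On $\mathcal G_{\mathcal B}$, we have $\|\widehat\Sigma^{-1}\|_{\rm sp}\le2K$.

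Let $\|v\|=1$, $\tilde v=\Sigma^{-1}v$ and $\psi_t=\tilde v'H_t^\circ$. Then $T^{-1}\sum_tE\psi_t^2\le K$ and $\psi_t^2\le CD$. Apply (B.2) to $\psi_t$, to $\psi_t\varepsilon_{it}$ and to each coordinate of $\psi_tH_t^\circ$. Together with $E\bar\varepsilon_i^2\le C/T$, this gives
$$
E|\tilde v'\widehat e_i|\le C\sqrt{\log T/T},\qquad
E\|(\widehat\Sigma-\Sigma)\tilde v\|^2\le CD\log T/T .
$$
On $\mathcal G_{\mathcal B}$,
$$
\varepsilon_i'Wv=\tilde v'\widehat e_i+\tilde v'(\Sigma-\widehat\Sigma)\widehat\Sigma^{-1}\widehat e_i .
$$
By part 1 and the Cauchy–Schwarz inequality, the last term has absolute mean on $\mathcal G_{\mathcal B}$ at most $CD\sqrt{\log T}/T\le C/\sqrt T$.

Now take unconditional expectations. Assumption 1.1 gives $E\|g_i\|_H^2\le2sK+2K^2$. With the density bound for $z_{it}$, this implies $E\Delta_{it}^2\le C/m^2$. Hence
$$
E[|\Delta_i'Wv|1_{\mathcal G_{\mathcal B}}]\le\sqrt{2K/T}\,E\|\Delta_i\|\le C/m\le C\log T/\sqrt T. \qquad\blacksquare
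$$

### Proof of Lemma A.3

Restrict the integral in (3.1) to the box and to one grid value $\sigma\in[\tau,2\tau]$. In the box, $\|b-b^*\|\le\tau$. Write $\varrho_i=g_i'b^*+x_{iR}'\mu^*-x_{ij}$. Assumption 1 gives $E\|\widetilde Y_{\mathcal B}\|\le C\sqrt{nT}$.

*On the event $\mathcal G_{\mathcal B}$.* By (A.1), $M_{\mathcal B}=M_1+M_2$, where
$$
\begin{aligned}
M_1&=\sum_{\ell\le r}\gamma_{\mathcal B\ell}F_\ell'WV(b^*),\\
M_2&=(\Delta+\varepsilon)_{\mathcal B}WV(b^*)+\widehat\Pi_{\mathcal B}(b-b^*)+{\rm diag}\{\varrho_i+x_{iR}'(\mu-\mu^*)\}.
\end{aligned}
$$
On this event, define
$$
\begin{aligned}
\xi_{\mathcal B}={}&1+s+\tau^{-1}\|(\Delta+\varepsilon)_{\mathcal B}WV(b^*)\|+\sqrt{2K/T}\,\|\widetilde Y_{\mathcal B}\|\\
&+\tau^{-1}\sum_{i\in\mathcal B}|\varrho_i|+2C_0\sqrt{Kn}\sum_{\ell\le r}T^{-a_\ell/2}\|F_\ell\|.
\end{aligned}
$$
This variable does not depend on $(b,\mu)$. Lemma A.2 and the hypotheses give $E[\xi_{\mathcal B}1_{\mathcal G_{\mathcal B}}]\le C\log^2T$.

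We have $\|M_2\|_{\rm sp}\le\tau\xi_{\mathcal B}$. For $\ell\le r$, the first $\ell-1$ summands of $M_1$ have total rank at most $\ell-1$. The $\ell$th singular value of $M_1$ is thus bounded by the norm of the remaining summands, which is at most $\tau T^{a_\ell/2}\xi_{\mathcal B}$. Singular values beyond the $r$th vanish. Weyl's inequality now gives
$$
\det(M_{\mathcal B}M_{\mathcal B}'+\sigma^2I)^{1/2}\le(4\tau\xi_{\mathcal B})^{|\mathcal B|}\,T^{\bar a/2}. \tag{B.3}
$$

*Off the event $\mathcal G_{\mathcal B}$.* The eigenvalue cutoff in Step 1 ensures that $\|\widehat\Pi_{\mathcal B}(b)\|_{\rm sp}\le\|\widetilde Y_{\mathcal B}\|\|b\|$ always. Since $\tau\ge1/T$, (B.3) holds here with $\xi_{\mathcal B}=CT^{3/2}(1+\|\widetilde Y_{\mathcal B}\|)$, whose mean is at most $CT^3$.

*Combining the blocks.* Let $p_0=\Pr(\mathcal G_{\mathcal B}^c)\le C/\sqrt{\log T}$. Jensen's inequality, applied on each of the two events, yields
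$$
0\le E\log\xi_{\mathcal B}\le C\log\log T+p_0\log(CT^3/p_0)\le C\sqrt{\log T}.
$$
Since $\xi_{\mathcal B}\ge1$, Markov's inequality gives $\sum_{\mathcal B}|\mathcal B|\log(4\xi_{\mathcal B})=O_P(N\sqrt{\log T})$.

There are at most $1+N/n$ blocks, and $(N/n)\log T\le N\sqrt{\log T}$. The normalization in (3.1) and the $\pi$-probability of $\sigma$ together lower the log score by at most $CN\log\log T$. Multiplying (B.3) over the blocks and integrating over the box proves the lemma. $\blacksquare$

### Proof of Lemma A.4

Conditionally on $Z$,
$$
\Pr(\widetilde L=L,\ \mathcal E\mid Z)
\le\frac1M\sum_l\int_{\mathcal R(Z)}\Pr(\widetilde L=l\mid o,Z)\,\frac{\Lambda}{{\rm vol}\,\mathcal R(Z)}\,do
\le\frac\Lambda M .
$$
Taking expectations and adding $\Pr(\mathcal E^c)$ completes the proof. $\blacksquare$
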